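# Delayed Copying with Real Selective State Space Models: Width-Independent Depth–Sensitivity Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective state space models (SSMs) such as Mamba use real diagonal transitions, whereas earlier SSMs used complex ones. For a single linear time-invariant layer, this restriction is known to be exponentially costly. Whether the cost survives selectivity has remained open. We answer this question for the task of copying a token stream with delay $\tau$. One complex layer solves the task at every sequence length with sensitivity $O(\tau)$. We prove that a real selective SSM of depth $Q$ and arbitrary width needs sensitivity $\exp(\Omega(\tau^{1/(2Q)}))$. A Mamba network of fixed depth therefore needs dimensions, weights or time constants of this size. A non-selective construction matches the sensitivity bound up to a factor $\sqrt{\log\tau}$ in the exponent. Selectivity thus leaves the gap in place, and the depth needed to close it is $\Theta(\log\tau/\log\log\tau)$. The lower bound combines a length-independent sensitivity estimate with two fixed words that every real selective SSM confuses.

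## 1 Introduction

SSMs process a sequence through linear recurrences, which are usually diagonal. S4 (Gu et al., 2022) used complex transitions. Mamba and Mamba-2 (Gu and Dao, 2024; Dao and Gu, 2024) made the transitions real and *selective*, that is, dependent on the input. Mamba-3 (Lahoti et al., 2026) returned to complex values.

Ran-Milo et al. (2024) gave this design choice a theoretical basis. A real diagonal linear system needs dimension or parameters exponential in $\tau$ to delay its input by $\tau$ steps, while a complex one needs only linear size.

**Research Gap.** That separation concerns one linear time-invariant layer. Ran-Milo et al. found experimentally that selectivity removes the advantage of complex parameters on some tasks but not on others, and they left a theory of the selective case open. Their proof works with the impulse response, which does not describe a selective model. Counting state bits does not help either, because the width is unrestricted. This leads to the following question:

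> ***Can selectivity, nonlinear layers and unlimited width make up for the absence of complex transitions, and at what cost?***

Our starting point is an idea that Piaseczny et al. (2026) used to analyze federated training. The sensitivity of a selective layer is a geometric sum that does not grow with the sequence length, and these bounds compose across layers. We use such a bound to limit expressivity: states that are close must give close outputs, however long the input is.

**Contributions.**

- **A memory limit that width cannot lift.** We construct two words of length $(Cp^2)^Q$ that, after a fixed prefix, no real selective SSM of depth $Q$ can distinguish at precision $2^{-p}$. The words do not depend on the model (Theorem 4.2).
- **The cost of real transitions.** Copying with delay $\tau$ at all lengths requires log-sensitivity of order $\tau^{1/(2Q)}$, and this exponent is optimal (Theorems 4.3 and 4.4). We also determine the effect of a finite sequence length, and the depth at which the cost becomes polynomial (Corollary 4.5).

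## 2 Related Work

**Real and Complex SSMs.** The closest work is Ran-Milo et al. (2024). Orvieto et al. (2024) relate the benefit of complex eigenvalues to the conditioning of input reconstruction. Bao et al. (2025) show that depth reduces parameter norms in linear SSMs. These results concern non-selective recurrences.

For selective models, Jelassi et al. (2024) and Zubić et al. (2026) prove lower bounds on the size of the state, which wide models satisfy. Sarrof et al. (2024) and Grazzi et al. (2025) exclude forms of modular counting at finite precision. A fixed delay involves no modular counting, so those results do not apply to it. To our knowledge, no width-independent lower bound for copying was known for selective SSMs of arbitrary depth.

**Sensitivity of Selective SSMs.** Piaseczny et al. (2026) assume that all gates are at most some $\rho<1$. Humphries and Midgley (2026) remove this margin by measuring the step size on a logarithmic scale. Lemma 4.1 adapts these two arguments, and we do not claim its method as new.

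**Polynomials and Words.** Lemma B.1 is a form of a theorem of Borwein, Erdélyi and Kós (1999), which De et al. (2017) also applied to trace reconstruction. We include a short proof with explicit constants. The patterns $0110$ and $1001$ in Appendix B are the classical Thue–Morse blocks. Our construction uses the aperiodic windows of Robson (1989) and fingerprints in the style of Karp and Rabin (1987). Combining aperiodic windows with estimates for sparse polynomials is an idea of Chase (2021).

## 3 System Model

**Real Selective SSM.** The tokens are $x_t\in\{0,1\}$, so the lower bounds extend to any richer input set. Layer $q\in\{1,\dots,Q\}$ has a state $h^{(q)}_t$ of arbitrary finite dimension. Tokens and states are zero for $t\le0$. For a window $w\ge1$, let $Z^{(q)}_t$ collect the tokens and the states of layers $1,\dots,q$ at positions $t-w+1,\dots,t$. The model is

$$h^{(q)}_t=a^{(q)}\big(Z^{(q-1)}_t\big)\odot h^{(q)}_{t-1}+b^{(q)}\big(Z^{(q-1)}_t\big),\qquad y_t=g\big(Z^{(Q)}_t\big).\tag{1}$$

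The gates $a^{(q)}$, drives $b^{(q)}$ and readout $g$ are arbitrary real maps, subject to $|a|+|b|\le1$ in each coordinate. This normalization keeps the states in $[-1,1]$. Negative gates are allowed, and the window accommodates short convolutions. The lower bounds also allow different maps at positions $t<w$, which accounts for padding. A model is *non-selective* if its gates are constant.

**Copying Task.** The model *$(\tau,S)$-copies* if $|y_t-x_{t-\tau}|\le1/3$ for every input and all $\tau<t\le S$. We allow $S=\infty$. We measure the cost of copying in three ways.

**Definition 3.1 (Precision).** In an *$\varepsilon$-run*, each state coordinate is assigned, at each position $t\geq1$, a *reading* in $[-1,1]$ within $\varepsilon$ of its value. The vectors $Z$ are formed from these readings, while the factor $h^{(q)}_{t-1}$ in (1) is not perturbed. The model $(\tau,S)$-copies *at precision $p$* if $|y_t-x_{t-\tau}|<1/2$ for all $\tau<t\le S$ in every $2^{-p}$-run.

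**Definition 3.2 (Sensitivity).** The model has *sensitivity* $L\ge1$ if $g$ is $L$-Lipschitz for $\|\cdot\|_\infty$ and every coordinate satisfies

$$|a(Z)-a(Z')|+|b(Z)-b(Z')|\le L\big(1-\min\{|a(Z)|,|a(Z')|\}\big)\|Z-Z'\|_\infty.$$

For example, $L_0$-Lipschitz maps with $|a|\le\rho<1$ satisfy this with $L=2L_0/(1-\rho)$.

**Definition 3.3 (Standard network).** A *standard network* has unnormalized state coordinates obeying

$$h_t=e^{A\Delta_t}h_{t-1}+\Delta_tv_t,\qquad\Delta_t=\operatorname{Softplus}(\zeta_t),\qquad A<0.$$

The vectors $\zeta_t,v_t$ of layer $q$ are computed from $Z^{(q-1)}_t$, and $y_t$ from $Z^{(Q)}_t$, by at most $n_{\rm op}$ operations. An operation is an affine map of earlier results, an entrywise product, an entrywise ReLU, SiLU or sigmoid, or a groupwise RMS normalization. The *magnitude* $M\ge2$ bounds all dimensions, the absolute values of all weights and biases, every $1/|A|$, and the reciprocal of the normalization's additive constant.

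The model of Piaseczny et al. is a standard network. So is a stack of $Q$ Mamba or Mamba-2 blocks, with $w$ and $n_{\rm op}$ of order $Q$.

## 4 Theoretical Analysis

We first reduce magnitude to sensitivity, and sensitivity to precision. We then bound the precision from both sides. Complete proofs are in Appendices A–D.

### 4.1 Length-Independent Sensitivity Bound

**Lemma 4.1 (Perturbation bound).**

1. If a model has sensitivity $L$, then every output of every $\varepsilon$-run is within $QL^Q\varepsilon$ of the exact output.
2. After rescaling its states, a standard network is a model (1) with sensitivity at most $M^{C}$, where $C$ depends only on $Q$ and $n_{\rm op}$.

*Discussion.* It follows that a model that $(\tau,S)$-copies with sensitivity $L$ also does so at precision

$$p=\lceil\log_2(7QL^Q)\rceil.\tag{2}$$

It is essential that (2) does not involve $S$. The inputs constructed below can have length exponential in $p$, so a bound growing linearly with $S$ would make the argument circular.

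### 4.2 Lower Bound for Real Selective SSMs

**Theorem 4.2 (Universal collision).** Let $Q,w\ge1$ and $p\ge0$ be integers, and put

$$G=64(p+10)^2+4,\qquad\ell=(w+1)G^Q.$$

There are a word $\pi$ and distinct words $u_0,u_1$ of length $\ell$ with the following property. For every model (1) and every continuation $z$, there are $2^{-p}$-runs on $\pi u_0z$ and $\pi u_1z$ whose outputs agree at all positions $t\ge|\pi u_0|$. Moreover,

$$|\pi u_0|\le2\ell\cdot2^{(p+3)(Q-1)}.$$

For the class of models with all gates in $[-\rho,\rho]$, where $\rho<1$, one can instead arrange $|\pi u_0|\le2\ell+Q(p+2)/(1-\rho)$.

*Proof sketch and discussion.* Suppose the lower layers forget which of two blocks they have just read. Each block then acts on every coordinate of the next layer as a fixed affine map. Grouping the blocks as $0110$ and $1001$ gives two maps with the same slope $\lambda\in[0,1]$, which removes the effect of selectivity. Two strings of such groups differ by a polynomial in $\lambda$ with coefficients in $\{-1,0,1\}$. Some nonzero polynomial of this kind, of degree $O(p^2)$, is below $2^{-p}$ on all of $[0,1]$. It fools every coordinate at once and supplies two blocks for the next layer. A complex slope can lie anywhere on the unit circle, where no such polynomial is uniformly small.

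**Theorem 4.3 (Precision lower bound).** If a model (1) $(\tau,S)$-copies at integer precision $p\ge0$ and $S\ge2\tau$, then

$$p+10\ge\min\Big\{\frac1{23}\Big(\frac\tau w\Big)^{1/(2Q)},\ \frac{\log_2(S/w)}{2Q}\Big\}.$$

For $Q=1$, the second term can be omitted. If all gates lie in $[-\rho,\rho]$, it can be replaced by $(1-\rho)S/(4Q)$.

### 4.3 Matching Constructions

**Theorem 4.4 (Upper bounds).** Let $\tau\ge\max\{w,2\}$. The following hold with an absolute constant $C$.

1. There is an integer
$$p\le C\big((\tau/w)^{1/(2Q)}\sqrt{\log\tau}+\log\tau\big)$$
such that $(\tau,\infty)$-copying is possible at precision $p$, and also with sensitivity $2^p$. The models are non-selective, have depth $Q$, and have at most $\tau^C$ state coordinates per layer.
2. A standard network of depth $Q$ with $n_{\rm op}\le CQ$ and $\log M\le C(\tau/w)^{1/Q}\log\tau$ $(\tau,\infty)$-copies.
3. For $Q\ge2$ and $\tau<S<\infty$, $(\tau,S)$-copying is possible at precision $\lceil\log_2S\rceil+5$, and also with sensitivity $CS$.
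4. One linear layer with $\tau+1$ *complex* coordinates and readout weights of modulus at most $16/3$ $(\tau,\infty)$-copies.

*Proof sketch and discussion.* A layer that is given the last $n$ tokens can recover the last $Rn$ tokens from about $\sqrt{R\log\tau}$ bits per coordinate. It records the occurrences of aperiodic windows, which are sparse, and decodes them with polynomials of low degree. Part 3 instead uses the first layer as a clock. Part 4 is a damped version of the Fourier construction of Ran-Milo et al., included for comparison.

Let $p^*$ and $L^*$ be the infimal precision and sensitivity with which a model (1) of depth $Q$ and window $w$ can $(\tau,S)$-copy.

**Corollary 4.5 (Cost of real transitions).** Fix $w$ and let $\tau$ be large. In parts 1–3, $Q$ and $n_{\rm op}$ are fixed, and $c,C>0$ depend only on the fixed quantities.

1. If $S=\infty$, or if $Q=1$ and $S\ge2\tau$, then $p^*$ and $\log L^*$ lie between $c\,\tau^{1/(2Q)}$ and $C\,\tau^{1/(2Q)}\sqrt{\log\tau}$.
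2. If $Q\ge2$ and $S\ge2\tau$, they lie between $c\min\{\log S,\tau^{1/(2Q)}\}$ and $C\min\{\log S,\tau^{1/(2Q)}\sqrt{\log\tau}\}$.
3. Every standard network that $(\tau,\infty)$-copies in exact arithmetic has $M\ge\exp(c\,\tau^{1/(2Q)})$. If its gates are at most $\rho<1$, this holds already for $S\ge\max\{2\tau,\,Q\tau^{1/(2Q)}/(1-\rho)\}$.
4. For $S=\infty$, sensitivity polynomial in $\tau$ requires depth $\Omega(\log\tau/\log\log\tau)$, and depth $O(\log\tau/\log\log\tau)$ suffices.

*Discussion.* The lower bound allows arbitrary selectivity, and the upper bound uses none. Part 2 also constrains length generalization. A small two-layer real model can copy on short inputs, but at fixed depth and polynomial sensitivity every real model fails on some input of polynomial length.

The proof of Theorem 4.3 applies to any target $F(x_t,\dots,x_{t-\tau})$ that changes by at least $1$ whenever the oldest token flips. Examples are sliding parity and every finite filter whose last coefficient has modulus at least $1$.

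*Limitations and outlook.* A factor $\sqrt{\log\tau}$ remains in the exponent. The matching construction restricts the sensitivity of its position-wise maps but not their size. For the magnitude of standard networks, we only locate the exponent between $1/(2Q)$ and $1/Q$. The lower bounds are asymptotic and concern worst-case inputs. They do not cover dense transition matrices.

## 5 Conclusion

The separation between real and complex diagonal SSMs persists under selectivity, at every width and every fixed depth. Depth reduces it at a rate governed by the exponent $1/(2Q)$, and selectivity does not change this exponent.

## References

- Bao, Yu, Jiang, Li (2025). The effect of depth on the expressivity of deep linear state-space models. arXiv:2506.19296.
- Borwein, Erdélyi, Kós (1999). Littlewood-type problems on $[0,1]$. *Proc. London Math. Soc.* 79.
- Chase (2021). Separating words and trace reconstruction. *STOC*.
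- Dao, Gu (2024). Transformers are SSMs. *ICML*.
- De, O'Donnell, Servedio (2017). Optimal mean-based algorithms for trace reconstruction. *STOC*.
- Grazzi et al. (2025). Unlocking state-tracking in linear RNNs through negative eigenvalues. *ICLR*.
- Gu, Dao (2024). Mamba: Linear-time sequence modeling with selective state spaces. *COLM*.
- Gu, Goel, Ré (2022). Efficiently modeling long sequences with structured state spaces. *ICLR*.
- Humphries, Midgley (2026). A log-timescale perturbation bound for selective state space models at every sequence length. arXiv:2611.21952.
- Jelassi, Brandfonbrener, Kakade, Malach (2024). Repeat after me: Transformers are better than state space models at copying. *ICML*.
- Karp, Rabin (1987). Efficient randomized pattern-matching algorithms. *IBM J. Res. Dev.* 31.
- Lahoti et al. (2026). Mamba-3: Improved sequence modeling using state space principles. arXiv:2603.15569.
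- Orvieto, De, Gulcehre, Pascanu, Smith (2024). Universality of linear recurrences followed by non-linear projections. *ICML*.
- Piaseczny, Shisher, Wang, Brinton (2026). Distributed learning with selective state space models: Architecture-aware convergence analysis. arXiv:2610.02659.
- Ran-Milo, Lumbroso, Cohen-Karlik, Giryes, Globerson, Cohen (2024). Provable benefits of complex parameterizations for structured state space models. *NeurIPS*.
- Robson (1989). Separating strings with small automata. *Inform. Process. Lett.* 30.
- Sarrof, Veitsman, Hahn (2024). The expressive capacity of state space models: A formal language perspective. *NeurIPS*.
- Zubić, Li, Wang, Scaramuzza (2026). On the expressive power and limitations of multi-layer SSMs. arXiv:2604.14501.

# Appendix

Auxiliary symbols are local to each appendix.

## A Length-Independent Sensitivity Bound Proof

**Proof of Lemma 4.1(1):** Let $\eta_q$ be the supremum distance between the readings and the exact states of layers $1,\dots,q$, with $\eta_0=0$. Fix a coordinate of layer $q$ and mark the $\varepsilon$-run by primes. The difference $\delta_t=h_t-h'_t$ can be expanded in two ways:

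$$\delta_t=a\delta_{t-1}+(a-a')h'_{t-1}+(b-b')=a'\delta_{t-1}+(a-a')h_{t-1}+(b-b').$$

With $\alpha=\min\{|a|,|a'|\}$, Definition 3.2 gives $|\delta_t|\le\alpha|\delta_{t-1}|+(1-\alpha)L\eta_{q-1}$. By induction, $|\delta_t|\le L\eta_{q-1}$ for all $t$. Hence $\eta_q\le L\eta_{q-1}+\varepsilon$, and the output error is at most $L\eta_Q\le QL^Q\varepsilon$. ∎

**Proof of Lemma 4.1(2):** On a cube of radius $V\ge1$, each allowed operation is bounded by $(MV)^{O(1)}$ and has Lipschitz constant $(MV)^{O(1)}$. Suppose the lower layers have been normalized by factors $M^{O(1)}$, where constants may depend on $Q$ and $n_{\rm op}$. On the whole normalized domain, $\zeta$ and $v$ are then bounded by $V$ and $V$-Lipschitz, for some $V=M^{O(1)}$.

Put $\kappa=V+1+M$ and divide the state by $V\kappa$. Then $a=e^{A\Delta}$ and $b=\Delta v/(V\kappa)$. Write $\theta=1-a$ and $s=|A|\Delta$. Since $s/(1-e^{-s})\le1+s$ and $\Delta\le V+1$, we have $\Delta\le\kappa\theta$. Therefore $|a|+|b|\le1$.

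Both $\Delta$ and $\theta$ increase with $\zeta$, and

$$\frac{d\Delta}{d\zeta}=1-e^{-\Delta}\le\Delta,\qquad\frac{d\theta}{d\zeta}\le se^{-s}\le\theta.$$

With $\bar\theta=\max\{\theta,\theta'\}$, the mean value theorem gives

$$|a-a'|\le\bar\theta|\zeta-\zeta'|,\qquad|b-b'|\le\bar\theta\big(|\zeta-\zeta'|+|v-v'|/V\big).$$

The layer thus satisfies Definition 3.2 with $L=2V+1$. Induction on $q$ covers all layers, and the bound on single operations covers $g$. ∎

## B Lower Bound Proofs

Throughout this appendix, $\varepsilon=2^{-p}$, $K=2p+20$, $m=2K^2$ and $\delta=m2^{-K}$. Then $G=4(2m+1)$. Since $2K^2\le2^{K/2}$ for $K\ge20$, we have $\delta\le2^{-10}\varepsilon$.

### B.1 Small Polynomial Lemma and Proof

**Lemma B.1.** There are distinct strings $c^0,c^1\in\{0,1\}^{2m}$ such that $P(\lambda)=\sum_{j=0}^{2m-1}(c^1_j-c^0_j)\lambda^j$ satisfies $|P|\le\delta$ on $[0,1]$.

**Proof of Lemma B.1:** Consider the $2^m$ strings $c$ with $c_j=0$ for $j<m$. For $j\ge m$, put $\theta_j=1-j/(2m)\in(0,1/2]$. Define the moments $\mu_k(c)=\sum_{j\ge m}c_j\theta_j^k\in[0,m2^{-k}]$.

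Split $[0,m]$ into $2^K$ intervals of length $\delta$. Since $2^{K^2}<2^m$, two distinct strings have their $k$-th moments in the same interval for every $k<K$. For $k\ge K$, both moments lie in $[0,\delta]$. So all moment differences are at most $\delta$ in absolute value.

For $s\ge0$ we have $e^{-sj}=e^{-2ms}e^{2ms\theta_j}$, and therefore

$$P(e^{-s})=\sum_{k\ge0}\frac{e^{-2ms}(2ms)^k}{k!}\big(\mu_k(c^1)-\mu_k(c^0)\big).$$

The weights are nonnegative and sum to one. Finally, $P(0)=0$. ∎

### B.2 Layerwise Collision Lemma and Proof

A *$q$-trace* over a word lists, at each position, the token and a proposed reading for every coordinate of layers $1,\dots,q$.

Let $U_0\ne U_1$ be words of equal length at least $w$. Call $(\pi,U_0,U_1)$ *$(q,k)$-blind* if every model has $q$-traces $T_*,T_0,T_1$ over these three words such that:

- **(B1)** for every $\sigma\in\{0,1\}^k$, the concatenation $T_*T_{\sigma_1}\cdots T_{\sigma_k}$ is an $\varepsilon$-run of the first $q$ layers;
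- **(B2)** the three traces have the same last $w$ entries.

The triple $(0^w,\,0^{w+1},\,10^w)$ is $(0,k)$-blind for every $k$. Given $U_0,U_1$, define

$$V_0=U_0U_1U_1U_0,\qquad V_1=U_1U_0U_0U_1,\qquad W_i=V_{c^i_{2m-1}}\cdots V_{c^i_1}V_{c^i_0}\,V_0.$$

The words $W_0$ and $W_1$ are distinct, and each consists of $G$ blocks $U_0$ or $U_1$.

**Lemma B.2.** Let $k\ge1$ and $N=2^{p+2}k$. If $(\pi,U_0,U_1)$ is $(q-1,G(N+k))$-blind, then $(\pi W_0^N,W_0,W_1)$ is $(q,k)$-blind. For models with gates in $[-\rho,\rho]$, one may instead take

$$N=1+\Big\lceil\frac{p+2}{(1-\rho)|W_0|}\Big\rceil.$$

**Proof of Lemma B.2:** Use the given traces for the lower layers, and fix one coordinate of layer $q$. The coordinates of a layer do not interact, so it suffices to construct readings for this one.

*Action of the blocks.* By (B2), the gates and drives during a block $U_i$ depend only on $i$. The block therefore acts as an affine map of $[-1,1]$ into itself, with some slope $\alpha_i$. Hence $V_i$ acts as $h\mapsto\lambda h+\beta_i$, where

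$$\lambda=(\alpha_0\alpha_1)^2\in[0,1],\qquad|\beta_i|\le1-\lambda.$$

If $W_0$ and $W_1$ are started from the same state, the states entering their final $V_0$ differ by

$$|\beta_1-\beta_0|\,|P(\lambda)|\le2(1-\lambda)\delta.\tag{3}$$

The difference does not grow during that final block, since the gates and drives there agree and $|a|\le1$. Thus $W_0,W_1$ act as maps $F_0,F_1$ with common slope $\Lambda=\lambda^{2m+1}$ and $|F_1-F_0|\le2(1-\Lambda)\delta$.

*Settling of the prefix.* Let $H_i$ be the state after $\pi W_0^i$. We claim that

$$|H_i-H_N|\le\varepsilon/2\qquad(N-1\le i\le N+k).\tag{4}$$

Since $F_0$ preserves $[-1,1]$, we have $|H_1-H_0|\le2(1-\Lambda)$. Hence $|H_{i+1}-H_i|\le2\Lambda^i(1-\Lambda)\le2/(i+1)$. The left side of (4) is therefore at most $2k/N=\varepsilon/2$. With gates in $[-\rho,\rho]$ and the second choice of $N$, it is at most $2\Lambda^{N-1}\le2e^{-(p+2)}\le\varepsilon/2$.

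Now append $j\le k$ arbitrary blocks $W_0$ or $W_1$ to $\pi W_0^N$. The resulting state is within $2\delta$ of $H_{N+j}$, by induction on $j$, because $2\Lambda\delta+2(1-\Lambda)\delta=2\delta$. So the last block of the prefix, and each appended block, starts within $\varepsilon/2+2\delta$ of $H_N$.

*Choice of readings.* Let $\hat h^i$ be the sequence of states during $W_i$ when started from $H_N$. We choose the readings as follows.

- Over $W_0$, read $\hat h^0$.
- Over $W_1$, read $\hat h^1$, except that the final $V_0$ is read as in $\hat h^0$.
- Over $\pi W_0^N$, read the true states, except that the last $W_0$ is read as $\hat h^0$.

An initial discrepancy does not grow within a block. Together with (3), this shows that every reading is within $\varepsilon/2+4\delta\le\varepsilon$ of the true state, which proves (B1). The three traces coincide on their final $V_0$, which proves (B2). ∎

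### B.3 Theorem 4.2: Universal Collision Proof

**Proof of Theorem 4.2:** Put $k_{Q-1}=G$. For $q=Q-1,\dots,1$, put $k_{q-1}=G(N_q+k_q)$, with $N_q$ given by Lemma B.2. Starting from $(0^w,0^{w+1},10^w)$, apply that lemma $Q-1$ times. This yields a $(Q-1,G)$-blind triple $(\pi,U_0,U_1)$. Let $u_i=W_i$ be built from this triple, so that $|u_i|=\ell$.

Use the blind traces for the first $Q-1$ layers. On $\pi u_0$, read layer $Q$ exactly. On $\pi u_1$, read it exactly except during the final $V_0$, where we reuse the readings from $\pi u_0$. By (3), the error is at most $2\delta$.

The two runs now have the same last $w$ entries. In particular, their true states at position $|\pi u_0|$ are within $2\varepsilon$ of each other in every coordinate. Continue along $z$, position by position and layer by layer. Equal readings give equal gates and drives, so the true states stay within $2\varepsilon$. Their midpoint is a valid reading in both runs. All outputs from position $|\pi u_0|$ onward therefore agree.

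With the first choice of $N_q$, the length is

$$|\pi u_0|=w+(w+1)k_0=w+\ell\,(2^{p+2}+1)^{Q-1}\le2\ell\cdot2^{(p+3)(Q-1)}.$$

With the second choice,

$$|\pi|\le w+\sum_{q=1}^{Q-1}\Big(2(w+1)G^q+\frac{p+2}{1-\rho}\Big)\le\ell+\frac{Q(p+2)}{1-\rho}.\qquad∎$$

### B.4 Theorem 4.3: Precision Lower Bound Proof

**Proof of Theorem 4.3:** Suppose the bound fails. Then $G\le65(p+10)^2<(\tau/w)^{1/Q}/8$, so $\ell<\tau/4$. In each of the three cases, $|\pi u_0|\le S/2$:

- In general, $G\le2^{p+13}$ gives $|\pi u_0|\le\frac w2\,2^{(2p+16)Q}\le S/2$.
- For $Q=1$, we have $|\pi u_0|\le2\ell\le S/2$.
- For gates in $[-\rho,\rho]$, we have $|\pi u_0|\le\tau/2+S/4\le S/2$.

Let $i$ be the last position at which $\pi u_0$ and $\pi u_1$ differ, and put $t=i+\tau$. Then $|\pi u_0|\le t\le S$. The two runs of Theorem 4.2 have the same output $y_t$, but their targets differ by $1$. This contradicts Definition 3.1. ∎

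## C Upper Bound Proofs

### C.1 Window Extension Layer

Suppose the word $X_t=(x_t,\dots,x_{t-n+1})$, with $n\le\tau$, is available to a layer at every position. For the first layer, $n=w$. We build a layer from which the last $n'=Rn$ tokens can be recovered. If

$$R\ge R_0:=\big\lceil((\tau+1)/w)^{1/Q}\big\rceil,$$

then at most $Q$ such layers reach $x_{t-\tau}$. Any remaining layers are unused.

Call a word $W=(W_0,\dots,W_{n-1})$ *aperiodic* if it is nonzero and has no period at most $n/2$. We use two standard facts (Robson, 1989).

- **(F1)** Two occurrences of an aperiodic word are more than $n/2$ apart.
- **(F2)** Of two words that differ only in the letter $W_{n-1}$, at least one is aperiodic.

Fact (F1) is immediate, as is (F2) for $n=1$. For $n\ge2$, suppose the words ending in $0$ and $1$ had periods $a\le n/2$ and $b\le n/2$, respectively. Then $W_{n-1-a}=0$ and $W_{n-1-b}=1$, so $a\ne b$ and $a+b\le n-1$. Both letters would then equal $W_{n-1-a-b}$, a contradiction.

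Choose a prime $r$ between $n(2n'+2)^2$ and twice that number. For $\alpha,c\in\mathbb F_r$, $0\le i<n$ and $\beta\in\{0,1\}$, define the *feature*

$$\phi_{\alpha,c,i,\beta}(W)=\mathbb 1\Big[W\text{ is aperiodic},\ \sum_jW_j\alpha^j=c,\ W_i=\beta\Big].$$

For any set of at most $2n'+2$ words, some $\alpha$ is *separating*, meaning that distinct words in the set give distinct sums. Indeed, each pair excludes fewer than $n$ values of $\alpha$. A feature with a separating $\alpha$ accepts at most one word of the set.

Put $\lambda=e^{-1/n'}$. For each feature $\phi$ and each $1\le k\le K$, with $K$ chosen below, the layer has a coordinate

$$h_t=\lambda^kh_{t-1}+(1-\lambda^k)\phi(X_t).$$

Write $\phi_j=\phi(X_{t-j})$, which vanishes for $j\ge t$. The coordinate equals $(1-\lambda^k)\sum_{j\ge0}\phi_j\lambda^{jk}$.

Let $\Psi$ be a polynomial of degree at most $K$ with $\Psi(0)=0$, and let $\|\Psi\|_1$ be the sum of the absolute values of its coefficients. Since $1-\lambda^k\ge1/(2n')$,

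$$\sum_{j\ge0}\phi_j\Psi(\lambda^j)\ \text{ is a linear form in the states, of $\ell_1$-norm at most }2n'\|\Psi\|_1.\tag{5}$$

### C.2 Test Polynomial Lemma and Proof

In this subsection and the next, $J=\lceil\log_2\tau\rceil+2$ and $R=\max\{R_0,J\}$. Then $J\ge3$ and $n'\le4^J$. Let $K=\lceil C\sqrt{RJ}\rceil$ for a large absolute constant $C$. Call $\Psi$ a *test polynomial* if

$$\Psi\ge0\text{ on }[0,1],\qquad\Psi(0)=0,\qquad\Psi(1)=1,\qquad\deg\Psi\le K,\qquad\|\Psi\|_1\le2^K.$$

**Lemma C.1.** Let $E$ be a set of positive integers whose elements up to $Jn$ are more than $n/2$ apart. Then some test polynomial satisfies $\sum_{d\in E}\Psi(\lambda^d)\le1/4$.

**Proof of Lemma C.1:** Let $d_1<\dots<d_k$ be the elements of $E$ up to $Jn$, so that $k\le2J$. Put $y=1-z$, $y_i=1-\lambda^{d_i}$ and $y_*=1-\lambda^{Jn}$. From $s/2\le1-e^{-s}\le s$ on $[0,1]$, we obtain

$$y_1\ge\frac1{2n'},\qquad y_i\ge\frac{i-1}{4R},\qquad\frac J{2R}\le y_*\le\frac JR.$$

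For $y\in[0,1]$, let $\bar y=\max\{y,y_*\}$ and $\xi=2R\bar y/J\ge1$. Then $|1-y/y_i|\le\bar y/y_i$, and so

$$\prod_{i=1}^k\Big|1-\frac y{y_i}\Big|\le2n'\frac{(2J\xi)^{k-1}}{(k-1)!}\le2n'(e\xi)^{2J}.\tag{6}$$

The final bound also holds for $k=0$.

Let $\nu=\lceil\sqrt{6R/J}\rceil$, and let $T_\nu$ be the Chebyshev polynomial of degree $\nu$. Define

$$\Phi(z)=\frac{1-T_\nu(2z-1)}{2\nu^2(1-z)},\qquad\Psi(z)=z\,\Phi(z)^{9J}\prod_{i=1}^k\Big(1-\frac y{y_i}\Big)^2.$$

Writing $y=\sin^2\theta$ gives $\Phi=\sin^2(\nu\theta)/(\nu\sin\theta)^2$. Thus $\Phi(1)=1$ and $0\le\Phi\le\min\{1,1/(\nu^2y)\}$. It follows that $\Psi\ge0$ on $[0,1]$, $\Psi(0)=0$, $\Psi(1)=1$, and $\Psi(\lambda^{d_i})=0$ for every $i$.

For $y\ge y_*$ we have $\Phi\le1/(3\xi)$, so (6) gives $\Psi(z)\le4n'^2\,3^{-5J}z$. Since $\sum_{d\ge1}\lambda^d\le n'$,

$$\sum_{d\in E}\Psi(\lambda^d)\le4n'^3\,3^{-5J}\le4(64/243)^J\le1/4.$$

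For $y\le y_*$ we have $\xi\le2$. Hence $\Psi\le2^{O(J)}$ on all of $[0,1]$. The degree of $\Psi$ is $D\le1+9J(\nu-1)+4J=O(\sqrt{RJ})$. Lagrange interpolation at the points $i/D$ gives

$$\|\Psi\|_1\le\max_{[0,1]}\Psi\cdot\sum_{i=0}^D\frac{(2D)^D}{i!\,(D-i)!}\le(4e)^D\,2^{O(J)}\le2^K.\qquad∎$$

### C.3 Theorem 4.4(1): Precision and Sensitivity Proof

**Proof of Theorem 4.4(1):** Choose the least integer $p$ such that $\varepsilon=2^{-p}$ satisfies $2\cdot4^J(2e)^K\varepsilon<1/4$. Then $p=O(\sqrt{RJ})$, which is the stated bound. Each layer has $2nr^2K=\tau^{O(1)}$ coordinates.

We decode $x_{t-i}$ for $i=n,\dots,n'-1$ in turn. Put $j=i-n+1$. The windows at lags below $j$ are already known, and $X_{t-j}$ is known except for its last letter. By (F2), we can choose an aperiodic candidate $W$ for $X_{t-j}$. It remains to decide whether $X_{t-j}=W$.

For each feature with $\phi(W)=1$ and each test polynomial $\Psi$, consider the *score*

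$$\sum_{d\ge0}\phi_{j+d}\,\Psi(\lambda^d).$$

Apply (5) to $\Psi(\lambda^{-j}z)$, whose norm is at most $(2e)^K$, and subtract the known terms at lags below $j$. This computes the score from the readings with error less than $1/4$.

If $X_{t-j}=W$, every score is at least $1$. Otherwise, take $\alpha$ separating for $W$ and the windows at lags $0,\dots,2n'$, and take a feature with this $\alpha$ that accepts $W$. Then $\phi_j=0$. Since $j+Jn\le2n'$, fact (F1) shows that $E=\{d\ge1:\phi_{j+d}=1\}$ satisfies the hypothesis of Lemma C.1. So some score is at most $1/4$.

Therefore $X_{t-j}=W$ exactly when all computed scores exceed $1/2$. By induction on the layers, the drives and states in every $\varepsilon$-run equal those of the exact run, and the output is $x_{t-\tau}$.

For the sensitivity claim, note that each drive has the form $(1-a)f(Z)$ and the output has the form $f(Z)$, with $f$ Boolean. Each such $f$ is constant on the $\varepsilon$-ball around any $Z$ that occurs in an exact run. Let $\mathcal Z_1$ be the set of occurring $Z$ with $f(Z)=1$, and replace $f$ by

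$$\max\{0,\ 1-\operatorname{dist}_\infty(Z,\mathcal Z_1)/\varepsilon\}.\tag{7}$$

The exact runs are unchanged, and the resulting model has sensitivity $1/\varepsilon$. ∎

### C.4 Theorem 4.4(2): Standard Network Proof

**Proof of Theorem 4.4(2):** Use the layer of Appendix C.1 with $R=R_0$. It is a standard recurrence with $\Delta=1$ and $A=-k/n'$. ReLU networks of constant depth compute AND, OR and equality of bounded integers exactly. They therefore compute all features with polynomial width and weights. It remains to give a decoder of constant depth.

For $0\le j<n'$ and $E\subseteq\{0,\dots,2n'\}\setminus\{j\}$ with $|E|\le4R+1$, let

$$\Psi_{j,E}(z)=\Big(\frac z{\lambda^j}\Big)^{\nu}\prod_{d\in E}\Big(\frac{z-\lambda^d}{\lambda^j-\lambda^d}\Big)^2.$$

Each denominator in the product is at least $1/(8n')$ in absolute value. Hence, for some $\nu=O(R\log\tau)$,

$$\sum_{d>2n'}\Psi_{j,E}(\lambda^d)\le n'e^{1-\nu}(8n')^{8R+2}\le1/4.$$

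Take $K=\nu+8R+2$. Both $\|\Psi_{j,E}\|_1$ and the number of sets $E$ are $\tau^{O(R)}$.

Fix $j,i,\beta$. Let $s_{\alpha,c,E}$ be the linear form (5) for $\phi_{\alpha,c,i,\beta}$ and $\Psi_{j,E}$. With $\chi(s)=\min\{1,\max\{0,\tfrac43(1-s)\}\}$, put

$$\Gamma=\min\Big\{1,\sum_\alpha\max\Big\{0,\ 1-r+\sum_c\min\Big\{1,\sum_E\chi(s_{\alpha,c,E})\Big\}\Big\}\Big\}.$$

Suppose $X_{t-j}$ is aperiodic with $i$-th letter $\beta$. Then every $\alpha$ has a value $c$ with $s_{\alpha,c,E}\ge1$ for all $E$, so $\Gamma=0$.

Otherwise, take $\alpha$ separating for the windows at lags up to $2n'$. For every $c$, the set $E=\{d\le2n':\phi_d=1\}$ omits $j$ and has at most $4R+1$ elements, by (F1). It gives $s_{\alpha,c,E}\le1/4$, so $\Gamma=1$.

We thus learn which windows at lags below $n'$ are aperiodic, together with their letters. For $n=1$, this determines the tokens.

For $n\ge2$ and $n\le i<n'$, let $j\le i-n+1$ be the largest lag with an aperiodic window, or $j=0$ if there is none. The window $X_{t-j}$ is known, and it contains $x_{t-i}$ if $j=i-n+1$. Otherwise, none of the windows at lags $j+1,\dots,i-n+1$ is aperiodic. The known letters at lags $j+1,\dots,j+n-1$ then have a period $a\le n/2$. For any such $a$, their $a$-periodic extension has no aperiodic window. By (F2) and induction, it agrees with the input up to lag $i$.

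So $x_{t-i}$ is an OR, over the choices of $j$ and $a$, of ANDs of polynomially many conditions on at most two known bits each. Each layer therefore adds $O(1)$ operations, and the magnitude is $\tau^{O(R)}$. ∎

### C.5 Theorem 4.4(3) and (4): Finite Length and Complex Gates Proof

**Proof of Theorem 4.4(3):** The first layer is $h_t=(1-1/S)h_{t-1}+1/S$. Its increments are at least $1/(eS)$ for $t\le S$, so a reading with error below $1/(6S)$ determines $t$.

Put $n=\tau+1$ and $\mu=4^{-1/n}$. The second layer has one coordinate for each residue $i$ modulo $n$, with gate $\mu$ and drive $(1-\mu)x_t\mathbb 1[t\equiv i]$. At position $t$, the coordinate $i\equiv t-\tau$ equals

$$(1-\mu)\mu^\tau\sum_{l\ge0}4^{-l}x_{t-\tau-ln}.\tag{8}$$

The prefactor is at least $3/(16n)$. The sum lies in $[0,1/3]$ if $x_{t-\tau}=0$, and in $[1,4/3]$ otherwise. Thresholding therefore recovers $x_{t-\tau}$ whenever $\varepsilon<1/(16S)$. The replacement (7), restricted to positions $t\le S$, gives the sensitivity bound. ∎

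**Proof of Theorem 4.4(4):** With $n$ and $\mu$ as above, let $\omega$ be a primitive $n$-th root of unity. For $0\le k<n$, use the gate $\mu\omega^k$ and the drive $(1-\mu)x_t$. Then $\frac1n\sum_k\omega^{-k\tau}h_{t,k}$ equals (8). Dividing by the prefactor gives error at most $1/3$, with weights of modulus at most $16/3$. ∎

## D Corollary 4.5: Cost of Real Transitions Proof

**Proof of Corollary 4.5:** The lower bounds in parts 1 and 2 follow from Theorem 4.3 and (2). The upper bounds follow from Theorem 4.4(1) and (3). For part 3, substitute $L\le M^C$ from Lemma 4.1(2) into (2) and apply Theorem 4.3, using its last statement for the claim about $\rho$.

For part 4, suppose that $L=\tau^{O(1)}$ and $Q\le\log\tau$. Then (2) gives $p=O(\log^2\tau)$. Theorem 4.3 gives $(\tau/w)^{1/(2Q)}=O(\log^2\tau)$, and hence $Q=\Omega(\log\tau/\log\log\tau)$. Conversely, $Q=\lceil\log\tau/\log\log\tau\rceil$ gives $\tau^{1/(2Q)}\le\sqrt{\log\tau}$. Theorem 4.4(1) then yields $p=O(\log\tau)$ and sensitivity $\tau^{O(1)}$. ∎
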